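# A Short Proof of the Error Ratio of Bipartite Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Differential Privacy (LDP) lets each user randomize a value before anyone else sees it. On the domain $\{1,\dots,N\}$, Generalized Randomized Response (GRR) favors only the true value. The Bipartite Randomized Response (BRR) of Zhang, Zhu, Chen and Hu favors the $m$ nearest values, where $m$ is found by a two-phase search. Their main theorem states that the ratio of the global expected errors of BRR and GRR tends to $(7e^{\epsilon/2}+9)/(4(e^{\epsilon/2}+1)^2)$. We give a short, self-contained proof in two steps. A supporting-line inequality locates $m$ to within two units, and a sliding-window count gives the global error exactly. Neither step solves a quadratic equation or separates parities, and together they give the convergence rate $O(1/N)$. The same tools recover the sharp local error ratios and correct the published closed form for $m$.

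## 1 Introduction

Differential privacy [1] limits what an output reveals about one individual. Its local version [4] needs no trusted collector, because the users perturb their own data. The basic local mechanism is Warner's randomized response [7], and GRR [3] is its extension to $N$ values. When the error is a distance, GRR is wasteful, since a remote value is reported as often as a neighbor of the truth.

Zhang, Zhu, Chen and Hu [8] introduced BRR to remedy this. We take their main theorem to be the exact asymptotic gain announced in their abstract [8, Theorem 3]. It says that, for every fixed privacy budget $\epsilon$, the global expected errors satisfy

$$
\lim_{N\to\infty}\frac{Q_g(BRR,N)}{Q_g(GRR,N)}=\frac{7e^{\epsilon/2}+9}{4(e^{\epsilon/2}+1)^2}.
$$

The only earlier proof we know is the original one, which has three stages:

- To find $m$, it compares the sorted distances of adjacent inputs in two regions and reduces the search to the extreme and middle inputs. It then solves three quadratics, two of which reflect the parity of $N$.
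- It computes the error at each input, with separate formulas near the boundary and away from it.
- It adds these formulas for odd $N$ and odd $m$ by expanding them into six sums and a correction term. The other parities are handled by a remark.

We replace the first stage by one inequality, omit the second, and replace the third by a one-line count.

Our **main contributions** are the following.

- We prove the main theorem of [8] for the mechanism defined by its search algorithm, with an error term $O(1/N)$. The whole proof is Section 3, and it uses no result of [8].
- We recover the sharp upper and lower limits of the local error ratio [8, Theorem 2].
- We give an exact formula for $m$ for all $N\ge2$ and $\epsilon>0$. It corrects [8, Theorem 1(2)], which fails for $N=4$ and $\epsilon=1$. The limit above is unaffected.

**Roadmap.** Section 2 fixes the definitions. Section 3 proves the main theorem. Section 4 treats the local ratios and the exact value of $m$. Section 5 discusses related work, and Section 6 concludes.

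## 2 Preliminaries

Throughout, $N\ge2$, the domain is $\mathcal X=\{1,\dots,N\}$, and $\epsilon>0$ is fixed. (For $\epsilon=0$ both mechanisms are uniform and the main theorem is trivial.) Put

$$
t=e^{\epsilon/2},\qquad c=\frac1{t+1},\qquad\text{so that}\qquad (t^2-1)c=t-1 .
$$

Constants in $O(\cdot)$ depend only on $\epsilon$. Table 1 lists the other symbols.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\lambda_1\le\dots\le\lambda_N$ | the distances from the input $k$ to the points of $\mathcal X$, sorted |
| $S_n(k)$ | the sum $\lambda_1+\dots+\lambda_n$ for the input $k$ |
| $n$ | an arbitrary number of favored candidates |
| $m$ | the number selected by the BRR search |
| $Z_n$ | the normalizer $N+(t^2-1)n$ |

### 2.1 Local Differential Privacy

**Definition 2.1 ($\epsilon$-LDP).** A mechanism on $\mathcal X$ satisfies $\epsilon$-LDP if $\Pr[y\mid k]\le e^\epsilon\Pr[y\mid k']$ for all inputs $k,k'$ and all outputs $y$.

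### 2.2 Generalized and Bipartite Randomized Response

Fix $1\le n\le N$. On input $k$, report each of the $n$ points nearest to $k$ with probability $t^2/Z_n$, and each other point with probability $1/Z_n$. Ties may be broken in any way, as this does not change the error. The local and global expected errors of this mechanism are

$$
Q^{(k)}_n=\frac{S_N(k)+(t^2-1)S_n(k)}{Z_n},\qquad Q_{g,n}=\frac1N\sum_{k=1}^N Q^{(k)}_n. \tag{1}
$$

GRR is the case $n=1$. BRR chooses $n$ by a search [8, Algorithms 1 and 2]. For each input $k$, the search raises the weights of the candidates $i=2,3,\dots$ from $1$ to $t^2$, as long as the local error has negative derivative in the weight being raised. Up to a positive factor, this derivative is

$$
D_k(i)=t^2\sum_{j\le i}(\lambda_i-\lambda_j)+\sum_{j>i}(\lambda_i-\lambda_j). \tag{2}
$$

**Definition 2.2 (BRR).** Let $m^{(k)}$ be the largest $n\in\{1,\dots,N\}$ such that $D_k(i)<0$ for all $2\le i\le n$. BRR is the mechanism above with $n=m:=\min_k m^{(k)}$.

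Thus $Q_g(GRR,N)=Q_{g,1}$ and $Q_g(BRR,N)=Q_{g,m}$.

### 2.3 Proof Consideration

A proof of the main theorem has to answer two questions:

- How large is $m$, which is the minimum over $N$ different searches?
- What is $\sum_k S_n(k)$, given that the nearest points are not centered at $k$ near the boundary?

## 3 Analysis of BRR in the Equidistant Point Domain

We answer the two questions in turn.

### 3.1 Locating the Globally Uniform $m$

At an endpoint, the sorted distances are linear in their rank. At any other input they are convex up to rounding, so they lie above a supporting line. As a result, no search stops more than one step before the endpoint's search.

**Theorem 1.** *The following hold for BRR.*

1. *$cN-2<m<cN+1$. In particular, $m/N\to 1/(e^{\epsilon/2}+1)$.*
2. *$Q^{(k)}_m\le Q^{(k)}_1$ for every input $k$, with strict inequality if $m>1$.*
3. *The mechanism is $\epsilon$-LDP.*

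*Proof.* For $k=1$ we have $\lambda_j=j-1$, so

$$
2D_1(i)=t^2\,i(i-1)-(N-i)(N-i+1). \tag{3}
$$

If $i\le cN$, then $ti\le N-i$, and so $D_1(i)<0$. If $i\ge cN+1$, then $t(i-1)\ge N-i+1$, and so $D_1(i)>0$. The second fact gives $m\le m^{(1)}<cN+1$.

Now take any input $k$. By reflection, assume $k\le(N+1)/2$. The sorted distances are $0,1,1,\dots,k-1,k-1$, followed by $k,\dots,N-k$. In other words,

$$
\lambda_j=\max\{\,j-k,\ \lfloor j/2\rfloor\,\}.
$$

Fix $i<N$. According to which term attains the maximum at $i$, one of the following lines holds for all $j$:

$$
\begin{aligned}
\lambda_i-\lambda_j&\le i-j\le i+1-j,\\
\lambda_i-\lambda_j&\le\lfloor i/2\rfloor-\lfloor j/2\rfloor\le\tfrac12(i+1-j).
\end{aligned}\tag{4}
$$

Substituting in (2), we obtain, with $\sigma=1$ or $\sigma=\frac12$,

$$
D_k(i)\le\sigma\Big(t^2\sum_{j\le i}(i+1-j)+\sum_{j>i}(i+1-j)\Big)=\sigma D_1(i+1).
$$

The equality holds because the term $j=i+1$ is zero. Hence $D_k(i)<0$ whenever $i+1\le cN$, and $m\ge\lfloor cN\rfloor-1>cN-2$. This proves claim 1.

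Claims 2 and 3 follow from the construction, as was observed in [8]. By (1) and (2), $D_k(i)=Z_{i-1}(\lambda_i-Q^{(k)}_{i-1})$. Also, $Q^{(k)}_i$ is the weighted mean of $Q^{(k)}_{i-1}$ and $\lambda_i$, with weights $Z_{i-1}$ and $t^2-1$. So each step $i=2,\dots,m$ strictly lowers the local error. Finally, every output probability is $1/Z_m$ or $e^\epsilon/Z_m$, which gives privacy. ∎

### 3.2 Counting the Global Error

The favored candidates form a window that slides with the input. We record the position of the input inside this window. The inputs near the two boundaries then fit together into one complete window.

**Theorem 2 (main theorem).** *For every fixed $\epsilon>0$,*

$$
\frac{Q_g(BRR,N)}{Q_g(GRR,N)}=\frac{7e^{\epsilon/2}+9}{4(e^{\epsilon/2}+1)^2}+O\!\left(\frac1N\right).
$$

*Proof.* Fix $1\le n\le N$ and put $h=\lceil n/2\rceil$. As the $n$ points nearest to $k$, take the window of $n$ consecutive integers that has $k$ in its central position $h$, shifted just enough to lie in $\mathcal X$. As $k$ runs from $1$ to $N$, its position in the window runs through

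$$
1,\,2,\,\dots,\,h,\ \underbrace{h,\,\dots,\,h}_{N-n},\ h+1,\,\dots,\,n. \tag{5}
$$

Every position occurs once, and the central one occurs $N-n$ more times. Therefore

$$
\sum_{k=1}^N S_n(k)=\sum_{p,q=1}^n|p-q|+(N-n)\sum_{q=1}^n|h-q|
=\frac{n^3-n}3+(N-n)\Big\lfloor\frac{n^2}4\Big\rfloor. \tag{6}
$$

With $u=n/N$, the right side is $N^3u^2(3+u)/12+O(N)$. Apply this to both $S_n$ and $S_N$ in (1). Uniformly in $n$,

$$
\frac{3\,Q_{g,n}}{N}=F\Big(\frac nN\Big)+O(N^{-2}),\qquad
F(u)=\frac{1+(t^2-1)\,u^2(3+u)/4}{1+(t^2-1)\,u}.
$$

For GRR, $n/N=1/N$. For BRR, $n/N=c+O(1/N)$ by Theorem 1. Since $F$ is smooth on $[0,1]$ and $F(0)=1$, the ratio of the two errors is $F(c)+O(1/N)$. Using $(t^2-1)c=t-1$,

$$
F(c)=\frac1t\left(1+\frac{(t-1)(3t+4)}{4(t+1)^2}\right)=\frac{7t+9}{4(t+1)^2}.\qquad∎
$$

**Remark.** The proof uses only $m=cN+O(1)$. So it also covers the closed-form variant of BRR in [8, Algorithm 3], whose output lies within $1$ of one of the three numbers

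$$
\alpha=\frac12+\frac{\sqrt{t^2N^2+(t^2-1)^2/4}-N}{t^2-1},\qquad cN+1,\qquad 1+\frac{\sqrt{t^2(N^2-1)+1}-N}{t^2-1}. \tag{7}
$$

Each of them is $cN+O(1)$, because both square roots are $tN+O(1)$.

## 4 Exploring Further Consequences

The proof of the main theorem is complete. This section applies the same two observations to the other results of [8] on the equidistant domain.

### 4.1 Local Error Ratios

The positions (5) also determine the error at each single input. This gives the limits in [8, Theorem 2].

**Theorem 3.** *As $N\to\infty$,*

$$
\max_k\frac{Q^{(k)}_m}{Q^{(k)}_1}\to\frac2{t+1},\qquad
\min_k\frac{Q^{(k)}_m}{Q^{(k)}_1}\to t-\frac{t-1}{t+1}\Big(\sqrt{t^2+2t+2}+1\Big).
$$

*The difference of the two limits is*

$$
\frac{t-1}{t+1}\Big(\sqrt{t^2+2t+2}+t+1\Big)^{-1}<\frac1{2(t+1)}.
$$

The proof is in Appendix A.

### 4.2 An Exact Formula for $m$

Zhang et al. observed that the extreme and middle inputs decide the value of $m$. This reduction can be read off from the first inequality in each line of (4).

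**Theorem 4.** *Let $\alpha$ be as in (7), and let*

$$
\beta=\frac{\sqrt{N^2+4(t^2-1)\lfloor N^2/4\rfloor}-N}{2(t^2-1)}.
$$

*Then $m=\min\{\lceil\alpha\rceil,\ 2\lceil\beta\rceil\}-1$.*

*Proof.* The middle input $\kappa=\lceil N/2\rceil$ has $\lambda_j=\lfloor j/2\rfloor$. So (4) gives $D_k(i)\le\max\{D_1(i),D_\kappa(i)\}$ for all $k$ and all $i<N$. Also $D_1(N)>0$. Hence $m=\min\{m^{(1)},m^{(\kappa)}\}$.

The convex quadratic (3) is negative at $i=1$ and positive at $i=N$, and its larger root is $\alpha$. Thus $m^{(1)}=\lceil\alpha\rceil-1$.

For the middle input, put $r=\lfloor i/2\rfloor$. Since $\sum_{j\le n}\lfloor j/2\rfloor=\lfloor n^2/4\rfloor$,

$$
D_\kappa(i)=(t^2-1)\big(ir-\lfloor i^2/4\rfloor\big)+Nr-\lfloor N^2/4\rfloor=(t^2-1)r^2+Nr-\lfloor N^2/4\rfloor .
$$

This is negative exactly when $r<\beta$, that is, when $i\le2\lceil\beta\rceil-1$. ∎

**Example.** According to [8, Theorem 1(2)], $m=\lfloor\alpha\rfloor$ whenever $\epsilon\ge1$. Take $N=4$ and $\epsilon=1$. Then $D_1(2)=e-3<0$ and $D_1(3)=3e-1>0$, so $\lfloor\alpha\rfloor=2$. However, the input $k=2$ has distances $0,1,1,2$ and $D_2(2)=e-1>0$. The search therefore returns $m=1$.

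The difference matters for small domains. By (1) and (6),

$$
Q_{g,2}=\frac{e+4}{2e+2}\approx0.903,\qquad Q_{g,1}=\frac5{e+3}\approx0.874,
$$

so the value $2$ would make the mechanism worse than GRR. To keep the guarantee of Theorem 1(2) above, an implementation should use either the search or Theorem 4.

## 5 Related Work

We review the earlier analysis of BRR and then the related mechanisms for numerical data.

### 5.1 Randomized Response on Finite Domains

Kairouz et al. [3] studied GRR within a family of extremal LDP mechanisms. Zhang et al. [8] introduced BRR and its search. The limit of $m/N$, the limits in Theorems 2 and 3, the endpoint expression (3), and the reduction to two inputs in Theorem 4 are due to them. They also evaluated the global error for odd $N$ and odd $m$ by direct summation. What we add is the comparison (4), the count (5)–(6), and the corrected formula for $m$. The comparison adapts the textbook supporting-line proof of Jensen's inequality.

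Ghazi et al. [2] showed that, for a known prior and a broad class of losses, an optimal mechanism is a randomized response on bins. Our results compare BRR with GRR and make no claim of optimality among all LDP mechanisms.

### 5.2 Window Mechanisms for Numerical Data

The Piecewise Mechanism of Wang et al. [6] and the Square Wave mechanism of Li et al. [5] both raise the output density by a factor $e^\epsilon$ on a window that moves with the input. In the former, the window already occupies the fraction $c$ of the output range.

Zheng et al. [9, Theorem 3.7] give a mechanism on $[0,1)$ whose window has length $c$ and is shifted to stay inside the domain. It is the continuous counterpart of the window in Section 3.2. They also use convexity to show that the worst-case error occurs at an endpoint [9, Lemma 3.2]. Those results concern the worst-case error on a continuous domain, whereas Theorems 1 and 2 concern the stopping point of a discrete search and the average error.

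## 6 Conclusion

The asymptotic gain of BRR over GRR follows from two elementary facts. No local search stops more than one step before the endpoint's search, so $m=cN+O(1)$. The input visits each position of its window once, apart from $N-m$ extra visits to the center, which gives the global error. These facts also yield the convergence rate, the sharp local ratios and an exact formula for $m$.

## A Proof of Theorem 3

In a window of $n$ points, the distances from position $p$ add up to

$$
\binom p2+\binom{n-p+1}2=\frac{n^2-1+(n+1-2p)^2}{4}.
$$

By reflection, assume $k\le(N+1)/2$. Then (5) gives $p=\min\{k,\lceil n/2\rceil\}$. Put $x=(N+1-2k)/N\in[0,1]$ and write $z_+=\max\{z,0\}$. Since $m=cN+O(1)$, we have, uniformly in $k$,

$$
4S_N(k)=N^2(1+x^2)-1,\qquad 4S_m(k)=N^2\big(c^2+(x-1+c)_+^2\big)+O(N).
$$

Moreover, $S_1(k)=0$ and $Z_m/Z_1=t+O(1/N)$. So (1) gives

$$
\frac{Q^{(k)}_m}{Q^{(k)}_1}=\frac{1+(t^2-1)\varphi(x)}t+O\!\left(\frac1N\right),\qquad
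\varphi(x)=\frac{c^2+(x-1+c)_+^2}{1+x^2}.
$$

Every point of $[0,1]$ lies within $1/N$ of an attained value of $x$. Hence it suffices to find the extrema of the continuous function $\varphi$ on $[0,1]$.

**Maximum.** Since $(x-1+c)_+\le cx$, we have $\varphi(x)\le c^2=\varphi(0)$. The upper limit is therefore

$$
\frac{1+(t-1)c}{t}=\frac2{t+1}=t-(t-1)(1+c).
$$

**Minimum.** The function $\varphi$ decreases on $[0,1-c]$, so we may assume $w:=x+c\in[1,1+c]$. On this range, the AM–GM inequality gives

$$
1-\varphi(x)=\frac{2(1-c)}{w+(1+c^2)/w-2c}\le\frac{1-c}{\sqrt{1+c^2}-c}=(1-c)\big(\sqrt{1+c^2}+c\big).
$$

Equality holds at $w=\sqrt{1+c^2}$, which lies in the range. Since $(t^2-1)(1-c)=t(t-1)$, the lower limit is $t-(t-1)(\sqrt{1+c^2}+c)$. This is the stated value, because $\sqrt{1+c^2}=c\sqrt{t^2+2t+2}$.

**Difference.** Subtracting the two limits gives

$$
(t-1)\big(\sqrt{1+c^2}-1\big)=\frac{(t-1)c^2}{\sqrt{1+c^2}+1}=\frac{t-1}{t+1}\Big(\sqrt{t^2+2t+2}+t+1\Big)^{-1}<\frac1{2(t+1)}.\qquad∎
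$$
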